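# A short contraction proof for the one-shot method with additional constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bosse incorporated additional equality constraints into the multistep one-shot method by nesting several steps of a contractive state solver inside a preconditioned constraint update. His central result states how many inner steps guarantee a prescribed spectral radius, provided the reduced constraint Jacobian is invertible and the preconditioner approximates it well enough. We prove this result, with the same constants, by one change of variables and two triangle inequalities. The argument needs no determinants or resolvents, and it yields an explicit contraction norm. Applied a second time, it gives local convergence of the complete method for fixed, sufficiently accurate preconditioners and sufficiently long cycles.

**Keywords:** nonlinear optimization; one-shot method; equality constraints; fixed-point iteration; weighted maximum norm

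**AMS Subject Classification:** 49M05; 65F08; 65H10; 90C30

## 1. Introduction

In design optimization, the state equation is often accessible only through a slowly convergent simulation code. One-shot methods interleave the steps of this code with adjoint steps and design updates. We consider problems that also carry an equality constraint, such as a prescribed lift for an airfoil:

$$
\min_{(u,y_1,y_2)} f(u,y_1,y_2)\quad\text{s.t.}\quad y_2=\mathcal G(u,y_1,y_2),\qquad g(u,y_1,y_2)=0. \tag{1}
$$

Here $u\in U$ is the design, $y_2\in Y_2$ is the state computed by the contractive solver $\mathcal G$, and $y_1\in Y_1$ is adjusted to satisfy the constraint $g$, which takes values in $Y_1$.

For problems without $g$, Bosse, Lehmann and Griewank [4] bounded the spectral radius of the multistep one-shot cycle. Eigenvalue analyses for linear inverse problems were given by Bonazzoli, Haddar and Vu [2]. Additional constraints have been treated by augmented Lagrangians [6,8], and an approximate Newton method that couples an existing solver with extra equations was studied by Chan [5]. Our subject is the nested scheme of Bosse [3],

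$$
\cdots\to\text{DESIGN }u\to\big((\text{STATE }y_2)^k\to\text{STATE }y_1\big)^s\to(\text{ADJOINT }\bar y)^s\to\cdots. \tag{2}
$$

The main result of [3] is its Proposition 3, a condition on $k$ under which the inner bracket of (2) attains a prescribed rate. The proof there, the only one known to us, factors the characteristic polynomial through a Schur complement. It then estimates a difference of resolvents on a kernel vector, adapts the analysis to $k$ steps, and solves the resulting eigenvalue inequality for the rate. Convergence of the complete scheme is inferred from [4].

We show that the same condition says that a certain product of two balls is mapped into a multiple of itself, which can be checked in two lines. The devices we use are known. Weighted maximum norms are a classical tool for block iterations [1]. Measuring the inner error from the exact solution for the *current* outer variable underlies the tracking estimates of Suonperä and Valkonen [7] and of Zanelli, Tran-Dinh and Diehl [9]. The latter work, which compares two coupled errors with a positive linear system, is the closest to ours in method. Our contribution is the observation that these devices give exactly the bound of [3] and replace its eigenvalue analysis. No result of the cited works is used in the proofs.

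Section 2 linearizes the state cycle, and Section 3 proves the main result. Section 4 derives the cycle lengths and treats the complete scheme (2). An example in Section 5 attains the bound, and Section 6 concludes.

## 2. Linearized fixed-point iteration for the augmented problem

Let $U,Y_1,Y_2$ be finite-dimensional real normed spaces, and give linear maps the induced norms. Let $\mathcal G$ and $g$ be continuously differentiable. All derivatives are evaluated at a feasible point $(u^*,y_1^*,y_2^*)$ of (1), where we assume $\|\mathcal G_{y_2}\|\le\rho$ for some $\rho\in(0,1)$.

For a stepsize $\alpha>0$, an invertible preconditioner $C$ and an integer $k\ge1$, the extended mapping $y^+=G(u,y)$ of $y=(y_1,y_2)$ is

$$
y_2^+=\mathcal G^k(u,y_1,y_2),\qquad y_1^+=y_1-\alpha C^{-1}g(u,y_1,y_2^+). \tag{3}
$$

Here $\mathcal G^k$ denotes $k$ solver steps with $u$ and $y_1$ held fixed. Feasible points are fixed points of $G$. We write $J=G_y$ and set

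$$
Z=(I-\mathcal G_{y_2})^{-1}\mathcal G_{y_1},\qquad H=g_{y_1}+g_{y_2}Z,\qquad A=(\mathcal G_{y_2})^k,\qquad P=\alpha HC^{-1}.
$$

As in [3], the reduced constraint Jacobian $H$ is assumed to be invertible. The constants of the analysis are

$$
\eta=\rho^k,\qquad \gamma=\|I-P\|,\qquad \nu=\|P\|,\qquad c\ge\|g_{y_2}\|,\qquad d\ge\|ZH^{-1}\|.
$$

The constants of [3] are the special case $c=\|g_{y_2}\|$, $d=\|Z\|\,\|H^{-1}\|$, and the transformed preconditioner used there is $\tilde C=CH^{-1}$.

We describe a perturbation $\dot y=(\dot y_1,\dot y_2)$ by the coordinates

$$
x=H\dot y_1,\qquad e=\dot y_2-Z\dot y_1.
$$

Thus $e$ is the linearized error of $y_2$ relative to the exact state for the current $y_1$. Since $\mathcal G_{y_1}=(I-\mathcal G_{y_2})Z$, one linearized solver step sends $Z\dot y_1+e$ to $Z\dot y_1+\mathcal G_{y_2}e$. After $k$ steps we have $\dot y_2^+=Z\dot y_1+Ae$, so the linearized constraint residual in (3) is

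$$
g_{y_1}\dot y_1+g_{y_2}\dot y_2^+=x+g_{y_2}Ae.
$$

Therefore $\dot y^+=J\dot y$ has the coordinates

$$
x^+=(I-P)x-Pg_{y_2}Ae,\qquad e^+=Ae+ZH^{-1}(x-x^+). \tag{4}
$$

## 3. Norm estimate for the extended mapping

For $\gamma<r<1$, the first assertion below is [3, Proposition 3].

**PROPOSITION 1.** *In the setting of Section 2, let $r>\gamma$ and*

$$
\rho^k\le\frac{r(r-\gamma)}{(r-\gamma)+\nu cd\,(1+r)}. \tag{5}
$$

*Then the spectral radius of $J$ is at most $r$. If $cd>0$, then moreover $\|J\|_*\le r$ for the norm*

$$
\|\dot y\|_*=\max\{\|x\|,\ \|e\|/b\},\qquad b=\frac{d(1+r)}{r-\eta}.
$$

*Proof.* Let $cd>0$. Then (5) gives $\eta<r$ and can be rewritten as $\gamma+\nu c\eta b\le r$. If $\|x\|\le1$ and $\|e\|\le b$, then (4) yields, in this order,

$$
\begin{aligned}
\|x^+\|&\le\gamma+\nu c\eta b\le r,\\
\|e^+\|&\le\eta b+d(1+r)=rb.
\end{aligned}
$$

Hence $\|J\|_*\le r$, and the spectral radius is bounded by every induced norm.

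If $cd=0$, then (4) is block triangular with diagonal blocks $I-P$ and $A$. Their norms are at most $\gamma<r$ and $\eta\le r$. ∎

This completes the proof of the main result. In particular, when $\gamma<1$, every rate $r\in(\gamma,1)$ is attained for large $k$, because the right-hand side of (5) is positive and independent of $k$.

The eigenvalue inequality [3, Proposition 2], from which the original proof derives (5), now follows from it.

**COROLLARY 1.** *Every eigenvalue $\lambda\in\mathbb C$ of $J$ satisfies*

$$
|\lambda|\le\eta\qquad\text{or}\qquad|\lambda|\le\gamma+\nu cd\,\eta\,\frac{1+|\lambda|}{|\lambda|-\eta}.
$$

*Proof.* If both inequalities fail, then by continuity they also fail with some $r<|\lambda|$ in place of $|\lambda|$. This $r$ exceeds $\gamma$ and satisfies (5), so Proposition 1 gives the contradiction $|\lambda|\le r$. ∎

## 4. Enforcing convergence of the nested method

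We first recover the choices of $k$ given in [3, Equation (16) and Corollary 2].

**COROLLARY 2.**

(a) *If $\gamma<1$ and*
$$
k>\log_{1/\rho}\Big(1+\frac{2\nu cd}{1-\gamma}\Big),
$$
*then $\|G_y(u,y)\|_*$ is bounded by a constant less than one near $(u^*,y^*)$, for a norm of the form given in Proposition 1.*

(b) *Let $\bar\gamma\in(0,1)$, $r=2\bar\gamma/(1+\bar\gamma)$ and $\alpha=(1-r)/(1+r)$. Choose $C$ with $\gamma\le\bar\gamma$, for instance $C=\alpha H$, and put $K=\|HC^{-1}\|cd$. Then (5) holds for*
$$
k=\Big\lceil\log_\rho\frac{r^2}{r+K(2-r)}\Big\rceil .
$$
*For fixed $\rho$ and fixed $c,d>0$, this choice satisfies $k\log\rho/\log r\to2$ as $\bar\gamma\to0$.*

*Proof.* (a) The hypothesis is the strict form of (5) at $r=1$. It persists if we increase $c$ and $d$ slightly, making them positive, and decrease $r$ slightly. Now apply Proposition 1 and the continuity of $G_y$.

(b) Replacing $\gamma$ by $\bar\gamma=r/(2-r)$ cannot increase the right-hand side of (5). Since $r-\bar\gamma=r(1-r)/(2-r)$ and $\nu cd(1+r)=K(1-r)$, the resulting value is $r^2/(r+K(2-r))$. As $\bar\gamma\to0$, we have $r\to0$ and $\|HC^{-1}\|=\nu/\alpha\to1$. Thus $K\to cd>0$, which gives the limit. ∎

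For the complete scheme, let $f,\mathcal G,g$ be twice continuously differentiable and let $(u^*,y^*)$ be a Karush–Kuhn–Tucker point of (1). Fix $\alpha$, $C$ and $k$ such that $\|J\|_*\le r$ with $r\in(0,1)$. States are measured in $\|\cdot\|_*$, and adjoints and gradients in the dual norms, so that transposition preserves operator norms.

Let $\mathcal L=f+\bar y^\top(G-y)$, and let $Q$ be a fixed matrix, namely the design stepsize times the inverse design preconditioner. One cycle of (2) is

$$
u\leftarrow u-Q\mathcal L_u,\qquad y\leftarrow G(u,y)\ \ (s\text{ times}),\qquad \bar y\leftarrow\bar y+\mathcal L_y\ \ (s\text{ times}), \tag{6}
$$

where each update uses the latest values.

Because $I-\mathcal G_{y_2}$ and $H$ are invertible, the feasible set is locally a graph $y=y(u)$, and $u^*$ is stationary for $\hat f(u)=f(u,y(u))$. The choice $\bar y^*=(I-J^\top)^{-1}f_y$ gives $\mathcal L_y=0$. Differentiating $\hat f(u)=\mathcal L(u,y(u),\bar y^*)$ then gives $\mathcal L_u=0$. So $(u^*,y^*,\bar y^*)$ is a fixed point of (6). At this point we set

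$$
S=y'(u^*)=(I-J)^{-1}G_u,\qquad M=\mathcal L_{yu}+\mathcal L_{yy}S,\qquad R=\mathcal L_{uu}+\mathcal L_{uy}S+S^\top M.
$$

The matrix $R$ is the Hessian of $\hat f$. Choose positive bounds $\sigma\ge\|S\|$, $m\ge\|M\|$ and $\ell\ge\|\mathcal L_{yy}\|$.

A spectral bound for such design cycles is due to [4]. The argument of Section 3 gives the following direct estimate.

**PROPOSITION 2.** *In this setting, let $\Gamma=\|I-QR\|<\tau<1$. For all sufficiently large $s$, we have $\theta:=r^s<\tau$ and*

$$
\Gamma+\|Q\|\,(2m\sigma\mu+\ell\sigma^2\mu^2)\le\tau,\qquad\text{where }\ \mu=\frac{\theta(1+\tau)}{\tau-\theta}. \tag{7}
$$

*Whenever these two conditions hold, the Jacobian of the cycle (6) at $(u^*,y^*,\bar y^*)$ has norm at most $\tau$ in a suitable norm. Hence the method converges locally, with any linear rate $\tau'\in(\tau,1)$.*

*Proof.* The first claim holds because $\theta$ and $\mu$ tend to zero as $s\to\infty$. For the second, we use the coordinates

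$$
v=\dot u,\qquad p=\dot y-Sv,\qquad q=Mv+\mathcal L_{yy}p-(I-J^\top)\dot{\bar y}.
$$

Here $q$ is the linearization of $\mathcal L_y$. Since $G_u^\top=S^\top(I-J^\top)$, the linearization of $\mathcal L_u$ is

$$
\mathcal L_{uu}v+\mathcal L_{uy}(Sv+p)+S^\top(Mv+\mathcal L_{yy}p-q)=Rv+M^\top p-S^\top q.
$$

A state step multiplies $p$ by $J$. An adjoint step adds $q$ to $\dot{\bar y}$ and thus multiplies $q$ by $J^\top$. The linearized cycle is therefore

$$
\begin{aligned}
v^+&=(I-QR)v-Q(M^\top p-S^\top q),\\
p^+&=J^s\big(p+S(v-v^+)\big),\\
q^+&=(J^\top)^s\big(q+M(v^+-v)+\mathcal L_{yy}(p^+-p)\big).
\end{aligned}
$$

Put $a=\mu\sigma$ and $a'=\mu(m+\ell a)$, and note that $\theta(\mu+1+\tau)=\tau\mu$. If $\|v\|\le1$, $\|p\|\le a$ and $\|q\|\le a'$, then successively

$$
\begin{aligned}
\|v^+\|&\le\Gamma+\|Q\|(ma+\sigma a')\le\tau,\\
\|p^+\|&\le\theta\big(a+(1+\tau)\sigma\big)=\tau a,\\
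\|q^+\|&\le\theta\big(a'+(1+\tau)(m+\ell a)\big)=\tau a'.
\end{aligned}
$$

This is the asserted bound for the norm $\max\{\|v\|,\|p\|/a,\|q\|/a'\}$. The cycle is continuously differentiable, so it contracts with factor $\tau'$ on a small ball around its fixed point. ∎

These estimates also give the ideal retardation factor 4 anticipated in [3], in the following sense. One cycle spends $ks$ solver steps on the state, while the simulation needs $\log\tau/\log\rho$ steps to guarantee a reduction by $\tau$.

Assume that $R$ is invertible, and choose $Q$ with $\Gamma\le\tau/2$. Then $\|Q\|\le2\|R^{-1}\|$. If $\theta\le\varepsilon\tau^2$ with $\varepsilon\le1/2$, then $\mu\le4\varepsilon\tau$, so (7) holds for a small $\varepsilon$ independent of $\tau$. We may thus take $s=\lceil\log_r(\varepsilon\tau^2)\rceil$. With $k$ from Corollary 2(b) and $c,d>0$, we obtain

$$
\frac{ks\log\rho}{\log\tau}=\frac{k\log\rho}{\log r}\cdot\frac{s\log r}{\log\tau}\longrightarrow4
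$$

as first $\tau\to0$ and then $\bar\gamma\to0$. This compares guaranteed local rates and counts state steps only.

## 5. An example with equality

The short proof loses nothing in the worst case. Let $Y_1=Y_2=\mathbb R$, let $k$ be odd, and take $0\le\gamma<1$ and $r>\max\{\gamma,\rho^k\}$. Set $C=1$ and $\alpha=1+\gamma$, and choose $c,d>0$ such that (5) is an equality for $\nu=1+\gamma$. Consider

$$
\mathcal G(u,y_1,y_2)=-\rho y_2+(1+\rho)d\,y_1,\qquad g(u,y_1,y_2)=y_1+c\,(y_2-d\,y_1).
$$

Then $Z=d$, $H=1$, $A=-\eta$ and $P=1+\gamma$, so the parameters are exactly the constants of Section 2. For $(x,e)=(1,-b)$, formula (4) gives

$$
x^+=-\gamma-\nu c\eta b=-r,\qquad e^+=\eta b+d(1+r)=rb.
$$

Thus $-r$ is an eigenvalue of $J$, and a corner of the unit ball of $\|\cdot\|_*$ is an eigenvector.

## 6. Conclusion

The bound of [3] on the number of inner steps follows from the recursion (4) and two triangle inequalities. Repeating the argument with three components proves local convergence of the nested method, for fixed preconditioners with $\gamma<1$ and $\Gamma<1$ and sufficiently large $k$ and $s$.

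The norm estimate of Proposition 1 and Corollary 2 make no use of finite dimension. They hold verbatim in Banach spaces if $\mathcal G$ and $g$ are continuously Fréchet differentiable and $H$ and $C$ have bounded inverses. For the state cycle, this answers the question in [3] about a function space formulation. Global convergence, adaptive preconditioners and inequality constraints are not addressed here.

## References

[1] D.P. Bertsekas and J.N. Tsitsiklis, *Parallel and Distributed Computation: Numerical Methods*, Prentice Hall, Englewood Cliffs, NJ, 1989.

[2] M. Bonazzoli, H. Haddar, and T.A. Vu, *Convergence analysis of multi-step one-shot methods for linear inverse problems*, Inria Research Report 9477, 2022, arXiv:2207.10372.

[3] T. Bosse, *Augmenting the one-shot framework by additional constraints*, Optim. Methods Softw. (2016), doi:10.1080/10556788.2016.1180692.

[4] T. Bosse, L. Lehmann, and A. Griewank, *Adaptive sequencing of primal, dual, and design steps in simulation based optimization*, Comput. Optim. Appl. 57(3) (2014), pp. 731–760.

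[5] T.F. Chan, *An approximate Newton method for coupled nonlinear systems*, Research Report YALEU/DCS/RR-300, Yale University, 1984.

[6] L. Fischer, N.R. Gauger, and L. Kusch, *One-shot optimization with additional inequality constraints*, preprint, 2026, arXiv:2606.02925.

[7] E. Suonperä and T. Valkonen, *Single-loop methods for bilevel parameter learning in inverse imaging*, preprint, 2024, arXiv:2408.08123.

[8] A. Walther, N.R. Gauger, L. Kusch, and N. Richert, *On an extension of one-shot methods to incorporate additional constraints*, Optim. Methods Softw. 31 (2016), pp. 494–510.

[9] A. Zanelli, Q. Tran-Dinh, and M. Diehl, *A Lyapunov function for the combined system-optimizer dynamics in inexact model predictive control*, preprint, 2020, arXiv:2004.08578.
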